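\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\x}{{\bf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{{\cal R}}
\newcommand{\AUC}{{\rm AUC}}
\newcommand{\Np}{N^{\rm p}}

\title{A Short Proof of Ranking Invariance for AUC Maximization\\
from Biased Positive-unlabeled Data with Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the receiver operating characteristic curve (AUC) measures how well a score function ranks positive instances above negative ones.
\citet{kumagai2026} showed that it can be maximized from biased positive and unlabeled (PU) data when each labeled instance carries a confidence, even if a strictly increasing function distorts that confidence.
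However, their proof passes through an auxiliary ranking problem and relies on two external results about it.
In this paper, we give a short, self-contained proof that uses none of these.
The idea is to split the weight of a pair of instances into the smaller of their two confidences and a remainder.
The first part contributes a constant, and the set of pairs on which the remainder is positive does not depend on the distortion.
It follows that the distorted and original risks have exactly the same minimizing sequences.
We also reprove their finite-sample theorem, with smaller constants, from a single application of a concentration inequality.
\end{abstract}

\section{Introduction}

When positive instances are rare, a classifier is commonly judged by its AUC, which depends only on the order of its scores.
Learning a good order is harder when no negative labels are available and the labeled positive instances are not representative of their class \citep{bekker2020}.

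For this setting, \citet{kumagai2026} weight each labeled instance by its confidence divided by its probability of being labeled.
When the confidence equals the posterior probability of the positive class, the weighted objective equals the smoothed AUC risk.
Their main result (their Proposition~4.1) says that the Bayes-optimal ranking is preserved when the posterior is replaced with an arbitrary strictly increasing function of it.

Their proof changes the measure, normalizes the weights into a new density, and poses a bipartite ranking problem between that density and the marginal.
It then invokes the AUC consistency of the sigmoid loss \citep{charoenphakdee2019} and the likelihood-ratio description of optimal rankings \citep{menon2016}, and compares the likelihood ratios of the new and original problems.
Thus, the step that connects minimizing a risk to ordering instances takes place inside the two cited results.

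In this paper, we keep only the change of measure and replace the remaining steps with the identity
\[
a=\min(a,b)+(a-b)_+ ,\qquad z_+:=\max(z,0),
\]
applied to the confidences $a$ and $b$ of two random instances.
The minimum is symmetric in the two instances, so its contribution to the risk does not depend on the score function.
The remainder is positive exactly when the first instance has the larger posterior, whatever the distortion is.
The resulting proof uses nothing deeper than dominated convergence, and it adds no assumption on the distortion or the distribution.
It also gives an exact formula for the excess risk.
The only other statement with a comparable claim to be the main result of \citet{kumagai2026} is their excess-risk bound (their Theorem~B.4), so we give a short proof of that as well.

\section{Related Work}

The optimal rankings for the AUC are classical.
\citet[Example~1]{clemencon2008} expressed the Bayes ranking risk through the minimum of two posteriors, and the excess zero-one risk as the expected posterior gap on misordered pairs.
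Their calculation is the closest earlier work, and our Eq.~\eqref{eq:excess} is its analogue for distorted confidence and smoothed losses.
\citet{menon2016} treat Bayes-optimal scorers systematically, and \citet{lukasik2025} identify them by comparing the weights of the two orientations of a pair.

Several studies have analyzed surrogate losses for the AUC.
\citet{gao2015} formulated AUC consistency through minimizing sequences, and we adopt this formulation.
\citet[Theorem~11]{charoenphakdee2019} proved consistency for a family of symmetric losses that includes the sigmoid.
We do not use their theorem; its sigmoid case is recovered here by taking the distortion to be the identity.

AUC maximization from PU data without selection bias was studied by \citet{sakai2018} and \citet{xie2018}, and learning from positive-confidence by \citet{ishida2018}.
In this literature, it is well known that a symmetric loss has a constant mean on two exchangeable instances \citep{xie2018,charoenphakdee2019}, and \citet{kumagai2026} use this fact to discard a positive-positive term.
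We apply the same fact to the minimum of the two confidences, where it removes everything that does not affect the ranking.
The objective, the estimator, and the invariance statement are due to \citet{kumagai2026}, and the tools we use are standard.
Our contribution is the direct proof.

\section{Preliminaries}

Let an instance $\x$ and its class $y\in\{0,1\}$ have marginal density $p$, class-prior $\pi:=p(y=1)\in(0,1)$, and posterior $\eta(\x):=p(y=1|\x)$.
The two class-conditional densities are $p^{\rm p}=\eta p/\pi$ and $p^{\rm n}=(1-\eta)p/(1-\pi)$.
A score function is any measurable real-valued function $s$ of $\x$, and $I(\cdot)$ denotes the indicator.
Throughout, $\x$ and $\x'$ are independent draws from $p$ unless a subscript on $\E$ says otherwise, and we abbreviate $\eta:=\eta(\x)$ and $\eta':=\eta(\x')$.

We call a loss $\ell:\mathbb{R}\to[0,1]$ \emph{admissible} if it is non-increasing, $\ell(z)+\ell(-z)=1$ for all $z$, and $\ell(z)\to0$ as $z\to\infty$.
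The two cases of interest are the sigmoid loss $\ell_\sigma(z):=1/(1+e^{z})$ and the zero-one loss $\ell_{01}(z):=I(z<0)+\frac12I(z=0)$.
An admissible loss has $\ell(0)=1/2$, and so
\begin{align}
\label{eq:loss}
\ell_{01}(z)\le2\ell(z),\qquad \lim_{n\to\infty}\ell(nz)=\ell_{01}(z)\qquad\text{for all }z.
\end{align}
With $f_s:=f_s(\x,\x'):=\ell(s(\x)-s(\x'))$, the AUC risk is
\begin{align}
\label{eq:risk}
\cR_\ell(s):=\E_{\x\sim p^{\rm p}}\E_{\x'\sim p^{\rm n}}[f_s]
=\frac{\E[\eta(1-\eta')f_s]}{\pi(1-\pi)} .
\end{align}
We use the subscripts $\sigma$ and $01$ for the two special losses, so that $\AUC(s)=1-\cR_{01}(s)$.

\section{Main Result}

\subsection{Problem Formulation}
\label{sec:form}

We work under the assumptions of \citet{kumagai2026}.
A variable $o\in\{0,1\}$ records whether an instance is labeled.
Negative instances receive no label, and a positive instance receives one with probability $e(\x):=p(o=1|\x,y=1)$.
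The \emph{positivity condition} requires $e>0$ almost everywhere under $p^{\rm p}$.
Put $c:=p(o=1|y=1)$.
The labeling probability, the labeled fraction, and the labeled density are then
\begin{align}
\label{eq:pu}
u(\x):=p(o=1|\x)=e(\x)\eta(\x),\qquad
\alpha:=p(o=1)=c\pi,\qquad
p^{\rm l}:=p(\cdot\,|o=1)=\frac{up}{\alpha}.
\end{align}
For a strictly increasing $h:[0,1]\to[0,1]$, the objective with confidence $h(\eta)$ is
\begin{align}
\label{eq:obj}
\cR^h_\ell(s):=\frac{c}{1-\pi}\,
\E_{\x\sim p^{\rm l}}\E_{\x'\sim p}\left[\frac{h(\eta(\x))}{u(\x)}f_s\right]-\frac{\pi}{2(1-\pi)} .
\end{align}
The ratio is needed only where $u>0$, since $p^{\rm l}$ vanishes elsewhere.
The function $h$ may be discontinuous, and $h(0)$ may be positive.

\subsection{Invariance under Strictly Increasing Transformations of Confidence}

We compare both risks with a quantity that does not involve $h$, namely the loss on the pairs that the posterior orders strictly:
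\[
M_\ell(s):=\E[I(\eta>\eta')f_s].
\]
All infima and suprema in the next statement range over all score functions.

\begin{proposition}
\label{prop:main}
Let $h:[0,1]\to[0,1]$ be strictly increasing and let $\ell$ be admissible.
\begin{enumerate}
\item[(i)] For every sequence of score functions $(s_n)$,
\[
\cR^h_\ell(s_n)\to\inf\cR^h_\ell
\quad\Longleftrightarrow\quad
M_\ell(s_n)\to0
\quad\Longleftrightarrow\quad
\cR_\ell(s_n)\to\inf\cR_\ell .
\]
\item[(ii)] Every such sequence satisfies $\AUC(s_n)\to\sup\AUC$.
\item[(iii)] For every score function $s$, the following are equivalent: $\cR^h_\ell(ns)\to\inf\cR^h_\ell$ as $n\to\infty$; $s$ maximizes the AUC; $s(\x)>s(\x')$ almost surely on $\{\eta>\eta'\}$.
\end{enumerate}
\end{proposition}

Section~\ref{sec:proof} contains the proof.
The case $\ell=\ell_\sigma$ is Proposition~4.1 of \citet{kumagai2026}, with the phrase ``the same Bayes-optimal ranking'' made precise.
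Sequences are needed in this case.
Indeed, $M_\sigma(s)>0$ for every $s$ unless $\eta$ is almost surely constant, so by (i) neither sigmoid risk attains its infimum outside that trivial situation.
Part~(ii) says that any way of approaching the infimum is asymptotically optimal for the AUC.
Part~(iii) says that the scores that approach it under rescaling are exactly the Bayes-optimal ones, among which is $\eta$ itself.
For $\ell=\ell_{01}$, taking constant sequences in (i) shows that the two risks have the same minimizers.
The finite-sample theorem is stated and proved in Section~\ref{sec:gen}.

\section{Conclusion}

We gave a direct proof that strictly increasing distortions of the confidence do not change the ranking learned from biased PU data.
Such a distortion changes how much each misordered pair costs, but not which pairs have a cost.
Once the symmetric part of the weight is removed, this observation gives the result without an auxiliary ranking problem or a consistency theorem.

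\appendix

\section{Theoretical Analysis}

\subsection{Proof of the Invariance Statement}
\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Positivity means $\E[\eta I(e=0)]=0$.
Since $u=e\eta$, we have $I(u>0)=I(\eta>0)$ almost surely.
Put $g:=h(\eta)I(\eta>0)$ and $g':=h(\eta')I(\eta'>0)$.
Substituting $p^{\rm l}=up/(c\pi)$ into Eq.~\eqref{eq:obj} gives
\begin{align}
\label{eq:change}
\pi(1-\pi)\,\cR^h_\ell(s)=\E[gf_s]-\pi^2/2 .
\end{align}
Exchanging $\x$ and $\x'$ turns $f_s$ into $1-f_s$.
Hence
\begin{align}
\label{eq:swap}
\E[Wf_s]=\E[W]/2\qquad\text{for every bounded symmetric }W(\x,\x').
\end{align}
With $W=\eta\eta'$, this shows that Eq.~\eqref{eq:risk} is the case $h={\rm id}$ of Eq.~\eqref{eq:change}, that is, $\cR_\ell=\cR^{\rm id}_\ell$.
With $W=\min(g,g')$ and $d:=(g-g')_+=g-W$, it shows that
\begin{align}
\label{eq:split}
\pi(1-\pi)\,\cR^h_\ell(s)=C+\E[df_s],
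\end{align}
where $C$ does not depend on $s$.

Because $h\ge0$, the map $z\mapsto h(z)I(z>0)$ is strictly increasing.
Thus $d\in[0,1]$ is positive exactly when $\eta>\eta'$, and for every $\varepsilon>0$,
\begin{align}
\label{eq:sandwich}
0\le\E[df_s]\le M_\ell(s)\le\frac{\E[df_s]}{\varepsilon}+\Pr(0<d<\varepsilon).
\end{align}
The last probability does not depend on $s$ and tends to $0$ as $\varepsilon\downarrow0$.
Therefore, $\E[df_{s_n}]\to0$ if and only if $M_\ell(s_n)\to0$.
Moreover, Eq.~\eqref{eq:loss} and dominated convergence give
\begin{align}
\label{eq:scale}
M_\ell(ns)\to M_{01}(s)\qquad\text{for every }s.
\end{align}
Since $M_{01}(\eta)=0$, the infimum of $\E[df_s]$ over $s$ is $0$.
By Eq.~\eqref{eq:split}, this proves the first equivalence in (i).
The second is its special case $h={\rm id}$.

Part~(ii) follows from $M_{01}\le2M_\ell$ and (i) for the loss $\ell_{01}$.
In (iii), each condition is equivalent to $M_{01}(s)=0$: the first by (i) and Eq.~\eqref{eq:scale}, the second by (i) for $\ell_{01}$ and a constant sequence, and the third by definition.
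\end{proof}

The proof also identifies the excess risk exactly:
\begin{align}
\label{eq:excess}
\cR^h_\ell(s)-\inf\cR^h_\ell
=\frac{\E\left[(g-g')_+\,\ell(s(\x)-s(\x'))\right]}{\pi(1-\pi)} .
\end{align}

\subsection{Analysis of the Generalization Error}
\label{sec:gen}

In this section, $\ell=\ell_\sigma$.
We observe $\Np\ge2$ instances $\x^{\rm p}_n\sim p^{\rm l}$ and $N\ge1$ instances $\x_m\sim p^{\rm u}:=p(\cdot\,|o=0)$, all independent.
For a function $\varphi$ of a pair and $a\in[0,1]$, write
\[
\widehat L_a[\varphi]:=
\frac{a}{\Np(\Np-1)}\sum_{n\ne m}\varphi(\x^{\rm p}_n,\x^{\rm p}_m)
+\frac{1-a}{\Np N}\sum_{n,m}\varphi(\x^{\rm p}_n,\x_m).
\]
Let $\mathcal S$ be a finite set of score functions, let $\mathcal U_\delta$ be a finite set of functions $v\ge\delta>0$, and put $K:=|\mathcal S||\mathcal U_\delta|$.
The observed confidence is a fixed function $\widetilde r$ with values in $[0,1]$.
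With $\widehat\alpha:=\Np/(\Np+N)$ and $\epsilon_\alpha:=|\widehat\alpha-\alpha|$, the estimator of \citet{kumagai2026} is
\[
\widehat\cR(s;v):=\frac{c}{1-\pi}\,
\widehat L_{\widehat\alpha}\!\left[\frac{\widetilde r(\x)}{v(\x)}f_s(\x,\x')\right]-\frac{\pi}{2(1-\pi)} .
\]
For $\tau\in(0,1)$, define
\[
b:=\sqrt{\frac{\log(K/\tau)}{2}\left(\frac{(1+\alpha)^2}{\Np}+\frac{(1-\alpha)^2}{N}\right)} .
\]
We use the inequality of \citet{mcdiarmid1989}: if $Z$ is a function of independent variables and changing the $i$-th variable moves $Z$ by at most $c_i$, then $\Pr(\E Z-Z\ge t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.

\begin{theorem}
\label{thm:gen}
Under the assumptions of Section~\ref{sec:form}, let $\widehat u\in\mathcal U_\delta$ and $\widehat s\in\mathcal S$ be chosen from the data so that
$\widehat\cR(\widehat s;\widehat u)\le\min_{s\in\mathcal S}\widehat\cR(s;\widehat u)+\xi_{\rm opt}$.
Assume that $|\widetilde r-\eta|\le\epsilon_r$ and $|\widehat u-u|\le\epsilon_u$ hold $p$-almost everywhere on $\{u>0\}$.
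Then, with probability at least $1-\tau$,
\begin{align}
\label{eq:gen}
\cR_\sigma(\widehat s)-\min_{s\in\mathcal S}\cR_\sigma(s)
\le\frac{2c(b+\epsilon_\alpha)}{(1-\pi)\delta}
+\frac{c\epsilon_r+\epsilon_u}{(1-\pi)\delta}+\xi_{\rm opt}.
\end{align}
\end{theorem}

\begin{proof}
Fix a minimizer $s^*$ of $\cR_\sigma$ in $\mathcal S$, and put
$\varphi_{s,v}:=(\widetilde r(\x)/v(\x))(f_s-f_{s^*})\in[-1/\delta,1/\delta]$.
Since $p=\alpha p^{\rm l}+(1-\alpha)p^{\rm u}$ and $p^{\rm l}=up/\alpha$, the mean of $\widehat L_\alpha[\varphi_{s,v}]$ is $\E[u(\x)\varphi_{s,v}]/\alpha$.
Changing a labeled instance moves $\widehat L_\alpha[\varphi_{s,v}]$ by at most $2(1+\alpha)/(\delta\Np)$, and changing an unlabeled one moves it by at most $2(1-\alpha)/(\delta N)$.
By McDiarmid's inequality and a union bound, with probability at least $1-\tau$, all $K$ pairs $(s,v)$ satisfy
\[
\frac{\E[u(\x)\varphi_{s,v}]}{\alpha}
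\le\widehat L_\alpha[\varphi_{s,v}]+\frac{2b}{\delta}
\le\widehat L_{\widehat\alpha}[\varphi_{s,v}]+\frac{2(b+\epsilon_\alpha)}{\delta}.
\]
Take $(s,v)=(\widehat s,\widehat u)$ and multiply by $c/(1-\pi)$.
The empirical term becomes $\widehat\cR(\widehat s;\widehat u)-\widehat\cR(s^*;\widehat u)\le\xi_{\rm opt}$.
Hence, with the sample held fixed in the expectation,
\[
\frac{1}{\pi(1-\pi)}\,
\E\!\left[\frac{u(\x)\widetilde r(\x)}{\widehat u(\x)}(f_{\widehat s}-f_{s^*})\right]
\le\frac{2c(b+\epsilon_\alpha)}{(1-\pi)\delta}+\xi_{\rm opt}.
\]
If the weight $u\widetilde r/\widehat u$ is replaced with $\eta$, the left side becomes $\cR_\sigma(\widehat s)-\cR_\sigma(s^*)$, by Eq.~\eqref{eq:change} for $h={\rm id}$.
As $|f_{\widehat s}-f_{s^*}|\le1$, the replacement costs at most $1/(\pi(1-\pi))$ times
\[
\E\left|\frac{u\widetilde r}{\widehat u}-\eta\right|
=\E\left[\frac{|u(\widetilde r-\eta)+\eta(u-\widehat u)|}{\widehat u}\right]
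\le\frac{\E[u]\,\epsilon_r+\E[\eta]\,\epsilon_u}{\delta}
=\frac{\pi(c\epsilon_r+\epsilon_u)}{\delta}.
\]
Here we used that $\eta=0$ almost surely on $\{u=0\}$.
This gives Eq.~\eqref{eq:gen}.
\end{proof}

Theorem~B.4 of \citet{kumagai2026} is Eq.~\eqref{eq:gen} with the middle term doubled and with $b$ replaced by
\[
\sqrt{\frac{\log(4K/\tau)}{2}}
\left(\frac{2\alpha}{\sqrt{\Np}}+(1-\alpha)\sqrt{\frac1{\Np}+\frac1N}\right).
\]
This quantity is at least $b$, by the triangle inequality in $\mathbb{R}^2$ applied to
\[
\left(\frac{1+\alpha}{\sqrt{\Np}},\frac{1-\alpha}{\sqrt N}\right)
=\left(\frac{2\alpha}{\sqrt{\Np}},0\right)
+(1-\alpha)\left(\frac1{\sqrt{\Np}},\frac1{\sqrt N}\right).
\]
Thus, Theorem~\ref{thm:gen} implies their bound under the same hypotheses.

\end{document}
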